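# On the Gap Between the Forward Reachability Value Function and Smooth Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi et al. showed that the discounted forward reachability value function lies below every $C^1$ supersolution of its Hamilton–Jacobi variational inequality. We ask whether this lower bound on smooth control barrier functions can be improved. It cannot when the Hamiltonian is convex or concave in the costate: the infimum of the supersolutions then equals the value function almost everywhere. Our main result concerns regions where the state cannot stop and the control prevails over the disturbance along some direction. There we raise the data on sets of vanishing measure so that, in the limit, the value function is unchanged while all $C^1$ supersolutions lie above the value of a convexified one-player problem. For additive systems with a clock, whose control set is wider than the disturbance set in some direction, we identify the limit exactly through the Pontryagin difference of the two sets. For two classes of systems with such control authority, one time-varying and one linear, we deduce that the bound is sharp for all data if and only if the Hamiltonian is convex. We also give a linear system for which the forward reachable tube can be arbitrarily thin while every smooth robust invariant superset contains a fixed box.

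## 1. Introduction

A control barrier function (CBF) certifies safety through a pointwise inequality on its gradient, so it is usually required to be continuously differentiable. Reachability value functions need not be differentiable. It is therefore important to know how much is lost in passing from the second kind of certificate to the first.

Choi et al. [1] compare the two through the inevitable forward reachable tube (FRT) of an initial set $C$. They prove that every robust control invariant set with $C^1$ boundary that contains $C$ also contains its FRT. They also prove that every $C^1$ supersolution of their variational inequality lies above the discounted FRT value function, and they train neural CBFs as such supersolutions. Their work leaves open whether smooth certificates can come close to these bounds.

This article makes two main contributions.

1. **A stronger lower bound for games.** Suppose that, on an open region, the state cannot stop and the control prevails along some direction. We construct perturbations of the data that the value function asymptotically ignores, but that force every $C^1$ supersolution above the value of a convexified problem (Theorem 2). For additive systems with a clock and such control authority, the resulting limit equals a general upper bound (Theorem 3).
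2. **A characterization of sharpness.** The bound of [1] is sharp almost everywhere for convex and for concave Hamiltonians (Theorem 1). Convexity is also necessary in two classes (Theorem 4). One consists of systems with a clock and control authority at every state. The other consists of linear systems whose drift has rank at least two and whose control set is wider than the disturbance set in some direction.

Section 2 fixes the setting. Section 3 treats the sharp cases, and Section 4 contains the lower bound and examples. Section 5 compares the results with earlier work, and Section 6 concludes. Proofs are in the Appendix.

*Notation:* $B_r(x)$ is the closed Euclidean ball, and $B_r=B_r(0)$. The support function of $A$ is $\sigma_A$, and its width in direction $p$ is $\sigma_A(p)+\sigma_A(-p)$. We write $a^\pm=\max\{\pm a,0\}$.

## 2. Background

### 2.1 The FRT value function

Consider $\dot x=f(x,u,d)$ on $\mathbb R^n$, with $u\in U$ and $d\in D$, and fix a discount factor $\gamma>0$.

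**Assumption 1.** The sets $U$ and $D$ are compact. The map $f$ is continuous, satisfies $|f|\le M$, and is $L$-Lipschitz in $x$ uniformly in $(u,d)$.

The Hamiltonian
$$H(x,p)=\max_{u\in U}\min_{d\in D}\,p\cdot f(x,u,d)$$
is positively homogeneous and $M$-Lipschitz in $p$, and $|H(x,p)-H(y,p)|\le L|x-y||p|$. Convexity and concavity of $H$ always refer to $p$.

A *datum* is a bounded Lipschitz function $h$. It describes the initial set $C=\{h\ge0\}$. We let $t\geq 0$ denote backward time, so that trajectories solve $\xi'=-f(\xi,u,\beta[u])$ with $\xi(0)=x$, where $\beta$ is a non-anticipative disturbance strategy. A state belongs to $\mathrm{FRT}(\operatorname{Int}C)$ if some $\beta$ forces $\xi$ into $\operatorname{Int}C$ within a bounded time. The FRT value function is
$$V[h](x)=\sup_\beta\inf_u\sup_{t\ge0}e^{-\gamma t}h(\xi(t)).$$

It is bounded, uniformly continuous and monotone in $h$. It satisfies $V[h]\ge h^+$ and $V[h+\varepsilon]\le V[h]+\varepsilon$ for $\varepsilon\ge0$. By [1, Theorems 3 and 7], it is a viscosity solution of
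$$\min\{V-h,\ H(x,\nabla V)+\gamma V\}=0,$$
and for every $T>0$,
$$V(x)=\sup_\beta\inf_u\max\Big\{\max_{t\le T}e^{-\gamma t}h(\xi(t)),\ e^{-\gamma T}V(\xi(T))\Big\}.\tag{1}$$

### 2.2 The smooth envelope

**Definition 1.** A *supersolution* for $h$ is a function $W\in C^1(\mathbb R^n)$ with $W\ge h$ that satisfies the barrier constraint
$$H(x,\nabla W)+\gamma W\ge0\quad\text{wherever }W>0.\tag{2}$$
The *smooth envelope* $E[h]$ is the pointwise infimum of $W^+$ over all supersolutions.

Every robust CBF with decay rate $\gamma$ that lies above $h$ is a supersolution. Theorem 6 of [1] states that
$$V[h]\le E[h].\tag{3}$$
The best possible pointwise replacement for $V[h]$ in this bound is $E[h]$ itself.

We use two structural conditions.

- The system has a *clock* if $\dot x_n=1$. This covers time-varying systems. In this case $H(x,p+se_n)=H(x,p)+s$.
- The system is *additive* if $f=a(x)+u+d$, with $U,D\subset\mathbb R^n$ convex. In this case
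$$H(x,p)=p\cdot a(x)+K(p),\qquad K(p)=\sigma_U(p)-\sigma_D(-p).$$

For an additive system, the Pontryagin difference
$$U_0=\{w:\ w-D\subset U\}$$
consists of the net inputs that the control could produce by cancelling any disturbance exactly. The function $K$ is convex if and only if $U=U_0-D$, that is, if and only if $-D$ is a Minkowski summand of $U$.

## 3. Systems for Which the Bound Is Sharp

**Theorem 1.** Let $h$ be a datum and $\varepsilon>0$.

1. If $H(x,\cdot)$ is concave for all $x$, there is a $C^\infty$ supersolution with $V[h]\le W\le V[h]+\varepsilon$.
2. If $H(x,\cdot)$ is convex for all $x$ and $Q$ is compact, there is a $C^\infty$ supersolution $W\geq V[h]$ with $\int_Q(W-V[h])\le\varepsilon$.

In both cases $E[h]=V[h]$ almost everywhere.

*Proof.* See Section 7.1.

The second case includes every system without disturbance.

**Remark 1.** Theorem 1 concerns values, and its supersolutions may be positive everywhere. With a clock and a convex $H$, it also yields invariant sets. Let $C$ be compact and $C'\supset C$ open. Choose $h\ge2e^{-\gamma x_n}$ on $C$ and $h\le0$ outside $C'$, and take $W$ from part 2. For a regular value $\theta\in(1,2)$, the set $S=\{e^{\gamma x_n}W\ge\theta\}$ contains $C$ and has smooth boundary. It satisfies the tangential invariance condition of [1, Lemma 3]. Since $V[h]=0$ outside $\mathrm{FRT}(C')$, the measure of $(S\setminus\mathrm{FRT}(C'))\cap Q$ is $O(\varepsilon)$.

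## 4. Convexification of the Bound

### 4.1 A lower bound for all supersolutions

**Definition 2.** A state $x$ has *drift* if there is a vector $c$ with $c\cdot f(x,u,d)>0$ for all $(u,d)$. It has *authority* if there is a vector $p$ with $H(x,p)>0$ and $H(x,-p)>0$. It is *steerable* if it has both.

Authority means that the control can move $p\cdot x$ either way, whatever the disturbance does. The steerable states form an open set. With a clock, every state has drift, and authority is equivalent to $H(x,p)+H(x,-p)>0$ for some $p$. For additive systems, this last inequality says that $U$ is wider than $D$ in direction $p$.

Define the set of velocities
$$F(x)=\{w\in\operatorname{conv}f(x,U,D):\ p\cdot w\le H(x,p)\text{ whenever }H(x,p)<0\}.$$
By homogeneity, the condition on $w$ says that $p\cdot w\le-\gamma$ on the *convex hull* of $\{p:H(x,p)<-\gamma\}$. The latter set consists of the values of $\nabla W/W$ that violate (2). The set $F(x)$ may be empty.

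**Definition 3.** Fix an open set $\Omega$, a datum $h$ and a number $m>\sup h^+$. For $v\in(0,m]$, put $T_v=\gamma^{-1}\log(m/v)$. Call $v$ *admissible* at $x\in\Omega$ if some Lipschitz path $\xi$ from $x$ satisfies
$$-\xi'(t)\in F(\xi(t))\ \text{ a.e.},\qquad h(\xi(t))\le ve^{\gamma t},$$
at all times before the smaller of $T_v$ and its exit time from $\Omega$. The *convexified value* $\widehat V(x)$ is the infimum of the admissible $v$.

The value $v=m$ is always admissible. Definition 3 describes a one-player problem, in which no disturbance appears.

**Theorem 2 (Convexification).** Let $\Omega$ be an open set of steerable states, $h$ a datum, and $m>\sup h^+$. There are data $h_j$ with $h\le h_j\le m$ that equal $h$ outside a compact subset of $\Omega$ of measure at most $1/j$, and that have the following properties.

1. Outside a set of measure at most $1/j$, we have $V[h_j]\le V[h]+1/j$.
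2. Whenever $x_j\to x\in\Omega$, we have $\liminf_jE[h_j](x_j)\ge\widehat V(x)$.

If $h$ is smooth, so are the $h_j$.

*Proof.* See Section 7.2.

We raise $h$ to the level $m$ on a fine net of codimension two. A discontinuous strategy can pass each strand on either side, so the value function barely changes. A supersolution instead produces a continuous family of backward trajectories that must all avoid the net. They must therefore all pass through the same cell. One trajectory then has to satisfy the disturbance's constraints for all costates at once, which places its velocity in $F$ in the limit.

### 4.2 The exact limit for additive systems

**Theorem 3.** Consider an additive system with a clock, in which $U$ is wider than $D$ in some direction. Let $h$ be a datum and $m>\sup h^+$. For data $g\le m$, let $V_0[g]$ be the FRT value function of the undisturbed system
$$\dot x=a(x)+w,\qquad w\in U_0,$$
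and put $V_0[g]=m$ if $U_0$ is empty. Then
$$V[g]\le E[g]\le V_0[g]\quad\text{a.e.}\tag{4}$$
Moreover, the sequence of Theorem 2, with $\Omega=\mathbb R^n$, can be chosen so that, in $L^1_{\rm loc}$,
$$V[h_j]\to V[h],\qquad V_0[h_j]\to V_0[h],\qquad E[h_j]\to V_0[h].$$

*Proof.* See Section 7.3.

Thus every datum can be modified on a small set so that both ends of (4) barely move, while the envelope goes to the upper end. For such data, smooth certificates do no better in the limit than exact cancellation of the disturbance. If cancellation is impossible, they do no better than the constant $m$.

### 4.3 When the bound is sharp

**Corollary 1.** Suppose that $x_0$ is steerable, and that there are $p_1,p_2$ with
$$H(x_0,p_1)<0,\quad H(x_0,p_2)<0,\quad H(x_0,p_1+p_2)>H(x_0,p_1)+H(x_0,p_2).\tag{5}$$
Then there are a smooth datum $h_C$, an open ball and a number $\theta>0$ such that every supersolution for $h_C$ satisfies $W\ge V[h_C]+\theta$ on that ball. The datum is a negative constant outside a compact set, and zero is a regular value of it.

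**Theorem 4.** Suppose that one of the following holds.

- **(a)** The system has a clock, and every state has authority.
- **(b)** The system is additive, and $U$ is wider than $D$ in some direction. The drift is $a(x)=Ax$ with $\operatorname{rank}A\ge2$, on a ball whose radius exceeds a constant depending only on $A,U,D$.

Then $E[h]=V[h]$ almost everywhere for every datum $h$ if and only if $H(x,\cdot)$ is convex for all $x$. If convexity fails, the conclusion of Corollary 1 holds. For additive systems, the convexity condition is $U=U_0-D$.

*Proof.* See Section 7.4 for both statements.

In (b), the drift is cut off outside a ball only to meet Assumption 1. Some hypothesis like authority is needed, since concave Hamiltonians have no gap.

### 4.4 Examples

Consider the double integrator in two axes,
$$\dot y=z+d_1,\qquad \dot z=u+d_2,\qquad y,z\in\mathbb R^2,$$
with $|u|\le1$, $|d_1|\le\delta_1$ and $|d_2|\le\delta_2<1$, and with its drift cut off as in (b). Here $K(p)=(1-\delta_2)|p_z|-\delta_1|p_y|$. By Theorem 4, the bound (3) is sharp for all data exactly when $\delta_1=0$. A force disturbance causes no gap, whereas any velocity disturbance, however small, causes one for some datum.

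The next example shows that the set inclusion of [1, Theorem 2] can be arbitrarily loose.

**Proposition 1.** Consider $\dot x=(u,d,1)$ in $\mathbb R^3$, with $|u|\le1$ and $|d|\le\delta$, where $0<\delta\le1/4$. For every $\varepsilon\in(0,1)$ there is a compact set $C$ with smooth boundary such that:

1. $\mathrm{FRT}(\operatorname{Int}C)\subset\{|x_3|\le\varepsilon\}$.
2. Some closed robust control invariant set containing $C$ has measure zero outside $\{|x_3|\le\varepsilon\}$.
3. Every robust control invariant set with $C^1$ boundary that contains $C$ also contains $[-1,1]^2\times[\varepsilon,1]$.

*Proof.* See Section 7.5.

Part 2 shows that the box is forced by smoothness and not by invariance alone.

## 5. Discussion

That continuous feedback can fail to attain the value of a game goes back to Barabanova and Subbotin [2]; see also [3] and the examples of Brykalov [4]. We borrow from that literature the idea of exploiting the topology of the closed-loop reachable set. Those works treat particular games, or linear games with convex targets. Theorem 2 applies to nonlinear games in any steerable region and identifies an effective one-player problem. In the additive case, this problem uses the geometric difference from Pontryagin's sufficient condition for pursuit [5].

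The closest dichotomy known to us is due to Roos [6]. For state-independent Hamiltonians with bounded second derivatives that are neither convex nor concave, she finds data whose viscosity and variational solutions differ. Bernard [7] compares these two solutions for semiconcave data. Our results concern the envelope of classical supersolutions, allow nonsmooth and state-dependent Hamiltonians, and give the limiting size of the gap in Theorem 3.

Theorem 1 adapts known methods. Its concave case is the regularization argument familiar from convex duality in optimal control [8]. Its convex case uses the Moreau envelope, mollification and a one-sided divergence bound, as Kunisch and Vásquez-Varas [9] do for problems with quadratic control cost. The partition-of-unity construction in Lemma 2 follows Artstein [10].

Converse theorems [11] and Brockett-type obstructions [12, 13] for CBFs concern a prescribed safe set. Here the certificate is free, and the obstruction acts in regions that contain no equilibria.

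## 6. Conclusions

In the two classes of Theorem 4, the forward reachability bound is sharp for all data exactly when the Hamiltonian is convex. Otherwise there are smooth initial sets for which no $C^1$ supersolution, whatever its parametrization, comes close to the value function.

Two limitations remain. The perturbations in Theorem 2 become arbitrarily steep, and we do not determine $E[h]$ for a general individual datum. We also do not classify nonconvex, nonconcave Hamiltonians that have no steerable state satisfying (5).

## 7. Appendix

### 7.1 Proof of Theorem 1

*Regularization.* Write $V=V[h]$, and let
$$V_\eta(x)=\min_y\Big\{V(y)+\frac{|x-y|^2}{2\eta}\Big\}.$$
As $\eta\to0$, uniform continuity gives $V_\eta\to V$ uniformly, and $|x-y|^2/\eta\to0$ uniformly over minimizers $y$. Where $V_\eta$ is differentiable, its gradient $(x-y)/\eta$ is a subgradient of $V$ at $y$. The viscosity inequality at $y$ then gives
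$$H(x,\nabla V_\eta)+\gamma V_\eta\ge-L|x-y|^2/\eta.$$
Given $\varepsilon>0$, take $\eta$ small and put $Z=V_\eta+\varepsilon$. Then $Z$ is Lipschitz, with some constant $\ell$, and
$$V\le Z\le V+\varepsilon,\qquad D^2Z\preceq\eta^{-1}I,\qquad H(x,\nabla Z)+\gamma Z\ge0\ \text{ a.e.}$$
Let $\varphi_\delta$ be a symmetric mollifier supported in $B_\delta$. Put
$$Z_\delta=Z*\varphi_\delta+\delta\ell(1+L/\gamma).$$
Then $Z_\delta\ge Z\ge h$, and $Z_\delta\to Z$ uniformly.

*Concave case.* Jensen's inequality gives
$$H(x,\nabla Z_\delta)\ge-\gamma\,Z*\varphi_\delta-L\delta\ell\ge-\gamma Z_\delta.$$
So $Z_\delta$ is a supersolution. Since $\varepsilon$ and $\delta$ are arbitrary, part 1 follows.

We record a consequence that holds for any $H$. Let $b$ be a bounded Lipschitz vector field with
$$p\cdot b(x)\le H(x,p)\quad\text{for all }x,p.\tag{6}$$
Let $V^b$ be the FRT value function of $\dot x=b(x)$. Apply part 1 to the linear Hamiltonian $p\cdot b(x)$. By (6), the resulting functions are supersolutions for the original system. Hence, for every datum $g$,
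$$V^b[g]\text{ is a uniform limit of smooth supersolutions, and }E[g]\le V^b[g].\tag{7}$$

*Convex case.* Fix $s>0$. Put $H_s(x,\cdot)=H(x,\cdot)*\varphi_s$ and
$$b(x)=\nabla_pH_s(x,\nabla Z_\delta(x)).$$
This field is bounded and Lipschitz. It is an average of subgradients of the sublinear function $H(x,\cdot)$, so it satisfies (6). Convexity gives
$$b\cdot\nabla Z_\delta\ge H_s(x,\nabla Z_\delta)-H_s(x,0)\ge H(x,\nabla Z_\delta)-Ms.$$

On $|p|\le\ell$, the map $\nabla_pH_s$ is Lipschitz in $(x,p)$. Since $D_p^2H_s\succeq0$ and $D^2Z_\delta\preceq\eta^{-1}I$, we get $\operatorname{div}b\le\Lambda$ almost everywhere, with $\Lambda$ independent of $\delta$. The flow $\Phi_t$ of $-b$ therefore has Jacobian at least $e^{-\Lambda t}$.

Put $r_\delta=(H(x,\nabla Z_\delta)+\gamma Z_\delta)^-$. These functions are uniformly bounded and tend to zero almost everywhere. Differentiating $e^{-\gamma t}Z_\delta(\Phi_tx)$ yields
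$$V^b[h](x)\le Z_\delta(x)+\frac{Ms}{\gamma}+\int_0^\infty e^{-\gamma t}r_\delta(\Phi_tx)\,dt.$$
For each fixed $t$,
$$\int_Qr_\delta(\Phi_tx)\,dx\le e^{\Lambda t}\int_{Q+B_{Mt}}r_\delta\longrightarrow0\qquad(\delta\to0).$$
The left side is also bounded uniformly in $t$ and $\delta$, so dominated convergence applies in $t$. Choosing $\varepsilon$ and $s$ small, and then $\delta$ small, we conclude:
$$\int_Q(V^b[h]-V[h])^+\text{ can be made arbitrarily small with }b\text{ satisfying (6).}\tag{8}$$
Part 2 follows from (3), (7) and (8). ∎

### 7.2 Proof of Theorem 2

A *strand* is a compact set $\Gamma\subset\{c\cdot x=\alpha\}\cap\{p\cdot x=\alpha'\}$, where $c$ and $p$ are unit vectors such that, on $\Gamma$,
$$c\cdot f(x,u,d)>0\ \text{ for all }(u,d),\qquad H(x,\pm p)>0.$$
These conditions make $c$ and $p$ independent. A strand therefore lies in an affine subspace of codimension two.

**Lemma 1 (The value function ignores a strand).** Let $\Gamma$ be a strand, $g$ a datum and $\varepsilon>0$. There is $\eta>0$ such that every datum $g'\ge g$ that equals $g$ outside $\Gamma+B_\eta$ satisfies $V[g']\le V[g]+\varepsilon$ outside $\Gamma+B_\varepsilon$.

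*Proof.* By compactness, there are $\rho,\kappa>0$ with two properties:

- $c\cdot f\ge\kappa$ on $\Gamma+B_{2\rho}$.
- Each $x\in\Gamma+B_\rho$ has controls $u_\pm$ with $\pm p\cdot f(y,u_\pm,d)\ge\kappa$ for all $y\in B_\rho(x)$ and all $d$.

Take $r\le\varepsilon$ with $r(2+3M/\kappa)\le\rho$, and take $\eta<\kappa r/(\kappa+M)$. Write $V=V[g]$ and $V'=V[g']$, and let $\omega$ be a modulus of continuity of $V$. Put
$$N=\{\operatorname{dist}(\cdot,\Gamma)<r\},\qquad\Delta=\sup_{x\notin N}(V'-V)(x).$$
By (1), if all backward trajectories from $x$ avoid $N$ on $[0,t]$, then
$$V'(x)-V(x)\le e^{-\gamma t}\Delta.\tag{9}$$
When $\operatorname{dist}(x,\Gamma)\ge2r$, this applies with $t=r/M$.

Now let $r\le\operatorname{dist}(x,\Gamma)\le2r$. For a time $s=3r/\kappa$, apply $u_+$ if $p\cdot x\le\alpha'$, and $u_-$ otherwise. For every disturbance, $|p\cdot\xi(t)-\alpha'|\ge\kappa t$. Hence
$$\operatorname{dist}(\xi(t),\Gamma)\ge\max\{r-Mt,\ \kappa t\}>\eta,$$
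so $g'=g\le V$ along this trajectory.

The endpoint satisfies $c\cdot\xi(s)\le\alpha-r$ and lies in $\Gamma+B_\rho$. From there, $c\cdot\xi$ decreases for a further time $\rho/M$ under any inputs. So (9) applies at $\xi(s)$ with $t=\rho/M$. Using (1) and $V\geq0$, we obtain
$$V'(x)-V(x)\le\omega(Ms)+e^{-\gamma\rho/M}\Delta.$$
The two cases together give
$$\Delta\le\frac{\omega(3Mr/\kappa)}{1-e^{-\gamma\rho/M}}.$$
This is at most $\varepsilon$ when $r$ is small. ∎

**Lemma 2 (A net forces a convexified step).** Let $Q\subset\Omega$ be compact and $\varepsilon>0$. There are a finite union of strands $\Gamma\subset\Omega$ and a number $t_0>0$ with the following property. Suppose that $W\in C^1$ satisfies (2) and that $W\ge m$ on $\Gamma$. Suppose that $x\in Q$ and $W(x)\le v$, where $0<v\le me^{-\varepsilon}$. Then there are $t\in[t_0,\varepsilon]$ and $w\in B_M$ such that
$$W(x-tw)\le ve^{(\gamma+\varepsilon)t},\qquad\operatorname{dist}(w,\operatorname{conv}f(x,U,D))\le\varepsilon,$$
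and $\lambda\cdot w\le H(x,\lambda)+\varepsilon$ for every unit vector $\lambda$ with $H(x,\lambda)<0$.

*Proof.* At a steerable state, the vectors $p$ with $H(x,\pm p)>0$ form a nonempty open set. They therefore complete $c$ to a basis. By compactness, there are finitely many closed balls $N_i\subset\Omega$ and numbers $\rho,\kappa>0$ such that:

- For each $x\in Q$, the ball $B_\rho(x)$ lies in some $N_i$.
- Each $N_i$ has a basis of unit vectors $c,p_1,\dots,p_{n-1}$, depending on $i$, with $c\cdot f\ge\kappa$ and $H(\cdot,\pm p_k)>0$ on $N_i$.

For small $\tau>0$, set
$$\Gamma=\bigcup_i\{y\in N_i:\ c\cdot y\in\tau\mathbb Z,\ \ p_k\cdot y\in\tau^2\mathbb Z\text{ for some }k\}.$$
Let $\alpha\in\tau\mathbb Z$. A connected subset of $N_i\cap\{c\cdot y=\alpha\}$ that misses $\Gamma$ has diameter $O(\tau^2)$. All implied constants in this proof are independent of $\tau,W,x,v$ and $\lambda$.

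Fix $W,x,v$, and choose $N_i\supset B_\rho(x)$. Put $N=B_{3M\tau/\kappa}(x)$, which lies in $N_i$ for small $\tau$. Fix a unit vector $\lambda$. At each $y\in N$, choose $u$ attaining $H(y,\nabla W(y))$, and then choose $d$ minimizing $\lambda\cdot f(y,u,d)$. The vector $w_y=f(y,u,d)$ satisfies
$$\lambda\cdot w_y\le H(y,\lambda),\qquad\nabla W(y)\cdot w_y\ge H(y,\nabla W(y)).$$
By (2), every point near $y$ satisfies either $W<v$ or $\nabla W\cdot w_y>-(\gamma+\varepsilon)W$.

A partition of unity combines the vectors $w_y$ into a smooth field $b_\lambda$ on $N$ with
$$|b_\lambda|\le M,\qquad c\cdot b_\lambda\ge\kappa,\qquad\nabla W\cdot b_\lambda>-(\gamma+\varepsilon)W\ \text{ where }W\ge v,\tag{10}$$
$$\lambda\cdot b_\lambda\le H(x,\lambda)+O(\tau),\qquad\operatorname{dist}(b_\lambda,\operatorname{conv}f(x,U,D))=O(\tau).\tag{11}$$

Choose $\alpha\in\tau\mathbb Z$ with $\tau\le c\cdot x-\alpha<2\tau$. Every convex combination of two fields $b_\lambda,b_\mu$ also satisfies (10). Its backward trajectory from $x$ meets $\{c\cdot y=\alpha\}$ transversally, inside $N$, at a time in $[\tau/M,2\tau/\kappa]$.

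Along that trajectory, $e^{-(\gamma+\varepsilon)t}W$ is strictly decreasing whenever it is at least $v$. Hence $W\le ve^{(\gamma+\varepsilon)t}$ throughout. For small $\tau$ this is less than $m$, so the hitting point is not in $\Gamma$. The hitting point depends continuously on the coefficient of the convex combination. Writing $X_\lambda$ and $t_\lambda$ for the hitting point and time of $b_\lambda$, we conclude that
$$|X_\lambda-X_\mu|=O(\tau^2)\quad\text{for all unit }\lambda,\mu.\tag{12}$$

Choose $\mu$ with $t_\mu\le t_\lambda+\tau^2$ for all $\lambda$. Set $t=t_\mu$ and $w=(x-X_\mu)/t$. Then $w$ is an average of values of $b_\mu$, so it lies in $B_M$ and within $O(\tau)$ of $\operatorname{conv}f(x,U,D)$. If $H(x,\lambda)<0$, then (11) and (12) give
$$t\,\lambda\cdot w\le\lambda\cdot(x-X_\lambda)+O(\tau^2)\le t_\lambda H(x,\lambda)+O(\tau^2)\le tH(x,\lambda)+O(\tau^2).$$
Divide by $t\ge t_0:=\tau/M$, and take $\tau$ small. ∎

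*Construction of $h_j$.* Choose compact sets $Q_j\subset\Omega$ such that every compact subset of $\Omega$ lies in $Q_j$ for all large $j$. Let $\Gamma_j$ be the net given by Lemma 2 for $Q_j$ and $\varepsilon=1/j$.

Starting from $g=h$, treat the strands of $\Gamma_j$ one at a time. At each stage, replace $g$ by $(1-\chi)g+\chi m$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on the strand and supported in a small neighborhood of it. Let $h_j$ be the final datum, so that $h_j=m$ on $\Gamma_j$.

There are finitely many strands, each of measure zero. By Lemma 1, we can choose the successive neighborhoods so that part 1 and the measure bound hold. Each neighborhood may also be taken smaller than any prescribed size.

*Proof of part 2.* Suppose that $\liminf_jE[h_j](x_j)<v<m$. It suffices to show that $v$ is admissible at $x$. Along a subsequence, there are supersolutions $W_j$ for $h_j$ with $W_j(x_j)\le v$.

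Apply Lemma 2 repeatedly, starting at $x_j$. This gives an $M$-Lipschitz polygonal path $\xi_j$ with velocity $-w$ on each step. At each vertex time $t$,
$$h(\xi_j(t))\le W_j(\xi_j(t))\le ve^{(\gamma+1/j)t}.\tag{13}$$
Stop at the first vertex that lies outside $Q_j$ or at which the right side exceeds $me^{-1/j}$. Keep the path constant afterwards. A further subsequence converges locally uniformly to a path $\xi$ from $x$.

Let $T'$ be smaller than both $T_v$ and the exit time of $\xi$ from $\Omega$. For large $j$, neither stopping rule applies on $[0,T']$. The steps have duration at most $1/j$, so (13) gives $h(\xi(t))\le ve^{\gamma t}$ on that interval.

Let $t<T'$ be a differentiability time of $\xi$, and let $\lambda$ be a unit vector with $H(\xi(t),\lambda)<0$. For small $s$ and large $j$, every step meeting $[t,t+s]$ starts at a point where $H(\cdot,\lambda)<0$. Average the inequalities of Lemma 2 over $[t,t+s]$ and let $j\to\infty$. This gives
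$$\lambda\cdot\frac{\xi(t)-\xi(t+s)}{s}\le H(\xi(t),\lambda)+LMs.$$
In the same way, this difference quotient lies within $LMs$ of $\operatorname{conv}f(\xi(t),U,D)$. Letting $s\to0$ shows that $-\xi'(t)\in F(\xi(t))$. Hence $v$ is admissible. ∎

### 7.3 Proof of Theorem 3

Every state is steerable. Let $w\in F(x)$, so that $w_n=1$. For any $p$, we have $H(x,p-se_n)<0$ when $s$ is large. The definition of $F$ therefore gives $p\cdot w\le H(x,p)$ for *all* $p$. Equivalently, $w-a(x)-D\subset U$. Thus $F(x)\subset a(x)+U_0$.

If $U_0$ is empty, no $v<m$ is admissible, so $\widehat V=m$. The constant $m$ is a supersolution for every $g\le m$. All the claims then follow from Theorem 2 and bounded convergence.

Suppose that $U_0$ is nonempty. A path witnessing the admissibility of $v$ can be continued after $T_v$ with any input in $U_0$. It still satisfies $h(\xi(t))\le ve^{\gamma t}$, because $ve^{\gamma t}\ge m$ from then on. Hence $\widehat V\ge V_0[h]$.

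The Hamiltonian $H_0=p\cdot a(x)+\sigma_{U_0}(p)$ is convex, and $H_0\le H$. Supersolutions for $H_0$ are therefore supersolutions for $H$. Applying Theorem 1 to $H_0$ proves (4).

By (8) for $H_0$, choose bounded Lipschitz fields $b_j(x)\in a(x)+U_0$ with
$$\int_{B_j}(V^{b_j}[h]-V_0[h])^+\le1/j.$$
Consider the states whose backward $b_j$-trajectory meets $\Gamma_j$ within time $j$. They form a Lipschitz image of $\Gamma_j\times[0,j]$, which is a compact null set. We can therefore make the cutoffs defining $h_j$ so narrow that their supports are met within time $j$ only from a set of measure at most $1/j$. Outside that set,
$$V^{b_j}[h_j]\le\max\{V^{b_j}[h],\ me^{-\gamma j}\}.$$
It follows that $(V^{b_j}[h_j]-V_0[h])^+\to0$ in $L^1_{\rm loc}$.

Both $V_0[h_j]$ and, by (7), $E[h_j]$ are at most $V^{b_j}[h_j]$. From below, $V_0[h_j]\ge V_0[h]$ by monotonicity, and $\liminf_jE[h_j]\ge V_0[h]$ by Theorem 2. Bounded convergence gives the last two limits. The first is part 1 of Theorem 2. ∎

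### 7.4 Proofs of Corollary 1 and Theorem 4

*Corollary 1.* Put $a_i=-H(x_0,p_i)>0$, and set
$$q_i=\frac{s\,p_i}{a_i},\qquad p=\frac{s\,(p_1+p_2)}{a_1+a_2}.$$
Then $p$ is a convex combination of $q_1$ and $q_2$. For $s$ slightly larger than $\gamma$, (5) gives $H(x_0,q_i)<-\gamma<H(x_0,p)$.

Choose an open ball $\Omega$ of steerable states, with center $x_0$ and radius $\rho$, a number $\kappa>0$ and a control $u_*$, such that on $\Omega$,
$$H(\cdot,q_i)\le-\gamma-\kappa,\qquad p\cdot f(\cdot,u_*,d)\ge-\gamma\ \text{ for all }d.$$
Then $p\cdot w\le-\gamma-\kappa$ for all $x\in\Omega$ and $w\in F(x)$.

Put $g(x)=e^{p\cdot(x-x_0)}$. Take $r<\rho/4$ with $3r|p|\le\gamma\rho/(2M)$. Choose a smooth $h\le g$ that equals $g$ on $B_r(x_0)$ and equals $-1$ outside $B_{2r}(x_0)$. Fix $x\in B_{r/2}(x_0)$.

Under $u_*$, the quantity $e^{-\gamma t}g(\xi(t))$ is nonincreasing up to time $\rho/(2M)$. After that time,
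$$e^{-\gamma t}h(\xi(t))\le e^{-\gamma\rho/(2M)+2r|p|}\le g(x).$$
Thus $V[h](x)=g(x)$.

Put $t_1=r/(4M)$ and $m=2e^{\gamma t_1}\sup h$, and let $v$ be admissible at $x$. If $T_v\le t_1$, then $v\ge2g(x)$. Otherwise the path stays in $B_r(x_0)$ through time $t_1$, and
$$v\ge e^{-\gamma t_1}g(\xi(t_1))\ge e^{\kappa t_1}g(x).$$
Hence $\widehat V\ge g+4\theta$ on $B_{r/2}(x_0)$ for some $\theta\in(0,1)$.

By part 2 of Theorem 2 and compactness, $E[h_j]\ge g+3\theta$ on this ball for large $j$. By part 1 and continuity, $V[h_j]<g+\theta$ on some smaller open ball. Using Sard's theorem, add to $h_j$ a constant in $(0,\theta)$ that makes zero a regular value, and call the result $h_C$. This does not decrease $E$, and it increases $V$ by at most $\theta$. ∎

*Theorem 4.* Sufficiency is Theorem 1. For necessity, we verify the hypotheses of Corollary 1.

In case (a), a nonconvex $H(x_0,\cdot)$ is not subadditive, so the last inequality of (5) holds for some $p_1,p_2$. Subtracting a large multiple of $e_n$ from both preserves that inequality and gives the other two.

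In case (b), suppose that $K$ is not convex, and fix a two-dimensional subspace $\Pi\subset\operatorname{im}A$. The set $\{q:K(q)+K(-q)>0\}$ is open and nonempty. It therefore contains $q_1,q_2$ whose restrictions to $\Pi$ are independent. Choose nonzero $c_i\in\Pi$ with $q_i\cdot c_i=0$. Then $c_1$ and $c_2$ are independent.

There is a segment on which $K$ is not convex. After a small perturbation, it misses the codimension-two subspace $\{p\cdot c_1=p\cdot c_2=0\}$. Convexity on a segment is a local property. Hence $K$ is nonconvex on a subsegment on which $p\cdot c_i\ne0$, for one fixed $i$. Changing the sign of $c_i$ if needed, we obtain $p_1,p_2$ with
$$p_1\cdot c_i<0,\qquad p_2\cdot c_i<0,\qquad K(p_1+p_2)>K(p_1)+K(p_2).$$

Choose $c'\in\Pi$ with $-K(q_i)<q_i\cdot c'<K(-q_i)$, and choose $x_0$ with $Ax_0=sc_i+c'$. Then $H(x_0,\pm q_i)>0$ for every $s$. For large $s$, the state $x_0$ has drift in direction $c_i$, and (5) holds. All these choices depend only on $A,U,D$. ∎

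### 7.5 Proof of Proposition 1

Put $\ell=\delta\varepsilon/2$, $r=\ell/4$ and $\eta=r/20$, and let
$$\Gamma=\{x\in[-3,3]^2\times\{0\}:\ x_1+x_2\in\ell\mathbb Z\ \text{ or }\ x_1-x_2\in\ell\mathbb Z\}.$$
Choose a compact $C$ with smooth boundary and $\Gamma\subset C\subset\Gamma+B_\eta$.

*Part 1.* Backward trajectories from $x_3<-\varepsilon$ never meet $C$. From $x_3>\varepsilon$, wait until the state is $(y_1,y_2,r)$, and then apply a constant control $u$. While $|x_3|\le\eta$, the value of $x_1\pm x_2$ is within $r/4+2\eta$ of $y_1\pm y_2-ur$. So $C$ is avoided if both numbers $y_1\pm y_2-ur$ are farther than $r/4+4\eta=0.45r$ from $\ell\mathbb Z$. Each sign excludes at most one interval of length $0.9r$ from the range $[-r,r]$ of $ur$. A suitable $u$ therefore exists.

*Part 2.* The set
$$\{x_3\ge-\eta,\ \ \operatorname{dist}(x_1,\ell\mathbb Z)\le(\ell-x_3)^+\}$$
contains $C$ and has measure zero above $x_3=\ell$. It is kept invariant by moving $x_1$ at unit speed to the nearest multiple of $\ell$ and holding it there.

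*Part 3.* Let $S\supset C$ be robust control invariant with $C^1$ boundary. Suppose that some $x\in[-1,1]^2\times[\varepsilon,1]$ is not in $S$. By [1, Lemma 3], each boundary point with inner unit normal $\nu$ has a control $u$ with $\nu\cdot(u,\pm\delta,1)\ge0$. Adding $\delta\nu/4$ makes these vectors point strictly inward. A partition of unity then gives smooth fields $b_\pm$ that point strictly inward on $\partial S$ and take values within $\delta/4$ of $[-1,1]\times\{\pm\delta\}\times\{1\}$.

For every convex combination of $b_+$ and $b_-$, the backward trajectory from $x$ stays outside $S$. It reaches $x_3=0$ within $[-3,3]^2$. The hitting points form a connected set that misses $\Gamma$, so their second coordinates differ by at most $\ell$. However, those of $b_+$ and $b_-$ differ by at least
$$\frac{2(3\delta/4)\,x_3}{1+\delta/4}\ge\delta\varepsilon=2\ell.$$
This is a contradiction. ∎
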